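# Inscribed ellipses and optimal matrix-free iteration methods for complex symmetric linear systems whose numerical range avoids the origin

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the system $(W+\mathrm iT)x=b$, with $W,T$ real symmetric, when one can multiply by $W$ and $T$ and solve with one real positive definite preconditioner $P$. The preconditioned numerical range is assumed to lie in a known compact convex set $\Omega$ with $0\notin\Omega$. We prove that the best worst-case convergence factor per round of products, in exact arithmetic and over all dimensions, is the largest Chebyshev factor $\rho_*$ of an ellipse *contained in* $\Omega$. A short recurrence reduces the error in an energy norm to $2\rho_*^k$ times its initial value in $k$ steps, without any commutativity assumption. No adaptive or randomized algorithm with the same number of rounds, and boundedly many products per round, can guarantee less than $\rho_*^k$. Unless $\Omega$ is an ellipse, $\rho_*$ is strictly smaller than the worst-case factor of GMRES. For $W,T\succeq0$ and $P\preceq W+T\preceq\kappa P$, the method is explicit and $\rho_*$ is the conjugate gradient factor for the condition number $(3+2\sqrt2)\kappa$.

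**Keywords** Complex symmetric linear system · PMHSS iteration · Numerical range · Optimal convergence factor · Matrix-vector complexity

**Mathematics Subject Classification** 65F10 · 65F08 · 15A60 · 68Q17

## 1 Introduction

We consider the linear system

$$Ax=b,\qquad A=W+\mathrm iT\in\mathbb C^{n\times n},\tag{1.1}$$

where $W$ and $T$ are real and symmetric. Such systems come from eddy current models, damped vibrations and implicit time stepping, often with $W$ and $T$ positive semidefinite [2, 3].

Starting from the Hermitian and skew-Hermitian splitting (HSS) method [5], Bai, Benzi and Chen designed the MHSS and PMHSS methods [3, 4], which need only real positive definite solves. Zheng and Ma [22] added a second parameter. They bounded the convergence factor of their accelerated PMHSS (APMHSS) method for preconditioners commuting with $W$ and $T$, and left the best parameters open. Anderson acceleration of PMHSS is studied in [1].

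Behind this work lies the question of how fast (1.1) can be solved with the tools one has for a real positive definite system. For large problems these tools are matrix-vector products and a real positive definite preconditioner $P$, such as a multigrid cycle. We answer the question in this setting, under the assumption

$$\mathcal F(A;P):=\left\{\frac{x^*Ax}{x^*Px}:0\ne x\in\mathbb C^n\right\}\subseteq\Omega .\tag{1.2}$$

Throughout, $\Omega\subset\mathbb C$ is a known compact convex set with more than one point, and $0\notin\Omega$.

Two classical rates are attached to (1.2). The Chebyshev iteration [17] uses an ellipse $E\supseteq\Omega$ with $0\notin E$. If $E$ has center $c$, foci $c\pm f$ and semi-axes $a_1,a_2$, the convergence factor is

$$\rho(E)=\frac{a_1+a_2}{\max_\pm\big|c\pm\sqrt{c^2-f^2}\big|}.\tag{1.3}$$

The best worst-case factor of a Krylov subspace method is $\rho_{\rm K}(\Omega)=e^{-g_\Omega(0)}$, where $g_\Omega$ is the Green function of the exterior of $\Omega$ with pole at infinity. GMRES attains it [6], and the Bernstein–Walsh inequality together with [13] shows that it cannot be improved. Recently Chen et al. [8] proved sharp lower bounds for all algorithms that multiply only by $A$. For normal matrices with condition number $\kappa$ and spectrum in a quadrant, order $\kappa^{2/3}$ products are needed.

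However, the usual evaluation of $Ax$ takes four real matrix-vector products, and so does $Wy+Ty'$ for two different complex vectors $y,y'$. We show that with this freedom the optimal factor becomes

$$\rho_*(\Omega)=\max\{\rho(E):E\subseteq\Omega\text{ is an ellipse}\}.\tag{1.4}$$

Thus the Chebyshev iteration is governed by a circumscribed ellipse, GMRES by $\Omega$ itself, and the optimal method by an inscribed ellipse. More precisely, the best worst-case relative error after $k$ steps, in an energy norm, lies between $\rho_*^k$ and $2\rho_*^k$. Here a step is one round of boundedly many simultaneous products with $W$ and $T$, arithmetic is exact, and the dimension is unrestricted. For the class

$$W\succeq0,\qquad T\succeq0,\qquad P\preceq W+T\preceq\kappa P\tag{1.5}$$

we obtain an explicit method with

$$\|x_*-x^{(k)}\|_{W+T}\le2\left(\frac{(1+\sqrt2)\sqrt\kappa-1}{(1+\sqrt2)\sqrt\kappa+1}\right)^k\|x_*-x^{(0)}\|_{W+T},\tag{1.6}$$

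and the factor in parentheses is optimal.

The order $\sqrt\kappa$ by itself can be reached with inner iterations; see [3, 12] for such schemes. Order-optimal methods for a gradient plus a bounded skew operator are given in [15]. When only a condition number $\kappa$ is known, order $\kappa$ products are needed even if the transpose is available [10]. Polynomials in $A$ and $A^*$ have been studied for normal matrices [14]. To our knowledge, formula (1.4), the method attaining it, and the factor in (1.6) for $\kappa>1$ are new.

Several ideas are borrowed. Formula (1.4) was suggested by the extremal ellipses of pluripotential theory [7, 16], although we use no result of that theory. Dilating a matrix by barycentric coordinates goes back to Mirman's theorem on triangles [18]. Our series for $A^{-1}$ is of the type used by Eyre and Milton [11] for composite materials. The passage from polynomial methods to arbitrary algorithms follows the rotation arguments of [9, 10, 19].

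Section 2 defines the method. Section 3 proves its convergence and optimality. Section 4 gives closed formulas for trapezoids and rectangles, and Section 5 concludes.

We write $x_*=A^{-1}b$ and $\|x\|_H=(x^*Hx)^{1/2}$, and $\|\cdot\|$ is the Euclidean norm. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite. Ellipses are filled, and may degenerate to segments or points.

## 2 The barycentric splitting method

We first recall the scheme of [22].

**Method 2.1** (The APMHSS iteration method) Given $\alpha,\beta>0$ and a real positive definite matrix $V$ commuting with $W$ and $T$, compute

$$\begin{cases}(\alpha V+W)x^{(k+\frac12)}=(\alpha V-\mathrm iT)x^{(k)}+b,\\ (\beta V+T)x^{(k+1)}=(\beta V+\mathrm iW)x^{(k+\frac12)}-\mathrm ib.\end{cases}$$

For $V=W$ this is a Richardson iteration with the preconditioner $P=\beta W+T$. It rests on writing $A$ as a complex combination of two semidefinite matrices. We allow a few more semidefinite pieces, and require them to add up to $P$.

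**Definition 2.1** A *frame* for $\Omega$ with factor $\rho\in(0,1)$ consists of a complex number $\alpha\ne0$, real affine functions $\ell_j(z)=p_j+w_j\operatorname{Re}z+t_j\operatorname{Im}z$, and nodes

$$z_j=\alpha\,\frac{1+\rho\xi_j}{1-\rho\xi_j},\qquad|\xi_j|=1,\qquad j=1,\dots,m,\tag{2.1}$$

such that, for all $z\in\Omega$,

$$\ell_j(z)\ge0,\qquad\sum_j\ell_j(z)=1,\qquad\sum_jz_j\ell_j(z)=z.\tag{2.2}$$

Put $L_j=p_jP+w_jW+t_jT$. Then $x^*L_jx=(x^*Px)\,\ell_j(x^*Ax/x^*Px)$. A complex matrix is determined by its quadratic form, so (1.2) and (2.2) give the splitting

$$L_j\succeq0,\qquad\sum_jL_j=P,\qquad\sum_jz_jL_j=A.\tag{2.3}$$

Since $\operatorname{Re}(z_j/\alpha)>0$, we have $\operatorname{Re}(z/\alpha)>0$ on $\Omega$. Hence

$$H=\tfrac12\big(A/\alpha+(A/\alpha)^*\big)\tag{2.4}$$

is positive definite. It defines our energy norm.

**Method 2.2** (The barycentric splitting iteration method) Take a frame for $\Omega$ and an initial vector $x^{(0)}$. Let $\gamma_k=(\rho^{-k}+\rho^k)/2$, and set

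$$v^{(0)}=\alpha^{-1}P^{-1}(b-Ax^{(0)}),\qquad y_j^{(0)}=v^{(0)},\qquad x^{(1)}=x^{(0)}+\frac{1-\rho^2}{1+\rho^2}\,v^{(0)}.$$

For $k=1,2,\dots$, compute

$$\begin{cases}y_j^{(k)}=\xi_j\big(y_j^{(k-1)}-2v^{(k-1)}\big),\qquad j=1,\dots,m,\\[2pt] v^{(k)}=\sum_jp_jy_j^{(k)}+P^{-1}\Big(W\sum_jw_jy_j^{(k)}+T\sum_jt_jy_j^{(k)}\Big),\\[2pt] \gamma_{k+1}x^{(k+1)}=2\gamma_1\gamma_kx^{(k)}-\gamma_{k-1}x^{(k-1)}+(\rho^{-1}-\rho)v^{(k)}.\end{cases}\tag{2.5}$$

A step takes one product with $W$, one with $T$ and one solve with $P$. It uses no inner products. We shall see that $m\le5$ always suffices.

The second line of (2.5) says that $Pv^{(k)}=\sum_jL_jy_j^{(k)}$. If one stores $L_jy_j^{(k)}$ in place of $y_j^{(k)}$, then $W$ and $T$ are applied only to the single vector $v^{(k-1)}$. For a positive real interval, with its endpoints as nodes and $\xi_j=\pm1$, the method is the Chebyshev iteration.

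## 3 Analysis for the barycentric splitting method

In this section we bound the error for an arbitrary frame, derive a lower bound from an arbitrary inscribed ellipse, and show that the best frame and the worst ellipse have the same factor.

**Theorem 3.1** *Let (1.2) hold, and run Method 2.2 with a frame of factor $\rho$. Then the errors $e^{(k)}=x_*-x^{(k)}$ satisfy*

$$\|e^{(k)}\|_H\le\frac{2\rho^k}{\sqrt{1+\rho^{2k}}}\,\|e^{(0)}\|_H,\qquad k\ge0.$$

*The same holds when $W$, $T$ and $P\succ0$ are complex Hermitian, and hence for every complex matrix $A$ satisfying (1.2).*

*Proof* We use only (2.1), (2.3) and the recurrences. After a congruence with $P^{-1/2}$ and division of $A$, $b$ and the nodes by $\alpha$, we may assume $P=I$ and $\alpha=1$.

*Step 1: a unitary recurrence.* Define

$$G=\begin{pmatrix}L_1^{1/2}\\ \vdots\\ L_m^{1/2}\end{pmatrix},\qquad Z=\operatorname{diag}(\xi_1I,\dots,\xi_mI),\qquad U=Z(I-2GG^*).$$

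By (2.3), $G^*G=I$, so $U$ is unitary. Let $\mathbf y^{(k)}$ be the vector with blocks $L_j^{1/2}y_j^{(k)}$. Then $\mathbf y^{(0)}=Gv^{(0)}$, $v^{(k)}=G^*\mathbf y^{(k)}$ and $\mathbf y^{(k)}=U\mathbf y^{(k-1)}$. With $C_j=G^*U^jG$ for $j\in\mathbb Z$, this gives

$$v^{(k)}=C_kv^{(0)}.$$

*Step 2: the inverse of $A$.* Let $X=(I-\rho Z)^{-1}$ and $Y=(I-\rho U)^{-1}$, and put $\hat X=G^*XG$ and $\hat Y=G^*YG$. By (2.1) and (2.3), $A=2\hat X-I$. The resolvent identity gives

$$X-Y=2\rho XZGG^*Y=2(X-I)GG^*Y.$$

Hence $\hat X-\hat Y=2(\hat X-I)\hat Y$, which is the same as $(2\hat X-I)(2\hat Y-I)=I$. Therefore

$$F:=A^{-1}=I+2\sum_{j\ge1}\rho^jC_j.\tag{3.1}$$

*Step 3: an error formula.* The matrix

$$\Pi=\sum_{j\in\mathbb Z}\rho^{|j|}U^j=(1-\rho^2)(I-\rho U^*)^{-1}(I-\rho U)^{-1}$$

is positive definite, commutes with $U$, and satisfies $(2\gamma_1I-U-U^*)\Pi=(\rho^{-1}-\rho)I$. Thus $D_k=G^*U^k\Pi G$ satisfies

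$$D_{k+1}=2\gamma_1D_k-D_{k-1}-(\rho^{-1}-\rho)C_k.\tag{3.2}$$

From (3.1) and $C_{-j}=C_j^*$ we get

$$D:=D_0=\tfrac12(F+F^*),\qquad D_1=\tfrac1{2\rho}(F-I)+\tfrac\rho2(F^*+I).$$

We claim that

$$\gamma_ke^{(k)}=\Big(D_k+\tfrac12\rho^k(F-F^*)\Big)v^{(0)}.\tag{3.3}$$

For $k=0$ both sides equal $Fv^{(0)}$. For $k=1$ both equal $\gamma_1Fv^{(0)}-\frac12(\rho^{-1}-\rho)v^{(0)}$. The sequences $\gamma_k$ and $\rho^k$ solve the homogeneous form of (3.2). So by (2.5) and Step 1, the two sides of (3.3) satisfy the same recurrence, and the claim follows.

*Step 4: the estimate.* Since $D=G^*\Pi G\succ0$, we can write $F=D^{1/2}(I+\mathrm iS)D^{1/2}$ with $S$ Hermitian. The matrix $J=\Pi^{1/2}GD^{-1/2}$ is an isometry. Hence $D_k=D^{1/2}\Gamma_kD^{1/2}$, where $\Gamma_k=J^*U^kJ$ has norm at most one.

Also $H=A^*DA$, so $\|e\|_H=\|D^{1/2}Ae\|$ for every $e$. In particular, $\|e^{(0)}\|_H=\|D^{1/2}v^{(0)}\|$. Using $D^{1/2}AD^{1/2}=(I+\mathrm iS)^{-1}$, we rewrite (3.3) as

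$$\gamma_kD^{1/2}Ae^{(k)}=B\begin{pmatrix}\Gamma_k\\ \rho^kI\end{pmatrix}D^{1/2}v^{(0)},\qquad B=(I+\mathrm iS)^{-1}\begin{pmatrix}I&\mathrm iS\end{pmatrix}.$$

Here $BB^*=I$. It follows that $\gamma_k\|e^{(k)}\|_H\le\sqrt{1+\rho^{2k}}\,\|e^{(0)}\|_H$, which is the assertion. □

Every ellipse is the convex hull of a curve

$$\psi(u)=c+au+a'u^{-1},\qquad|u|=1,$$

and every such curve defines an ellipse. Its center is $c$, and $f^2=4aa'$ and $a_1+a_2=2\max(|a|,|a'|)$. We regard $\psi$ as a Laurent polynomial.

**Lemma 3.1** *If the ellipse $E$ defined by $\psi$ does not contain $0$, then*

$$\psi(u)=\beta(1-\sigma u)(1-\tau/u),\qquad\beta\ne0,\quad|\sigma|<1,\quad|\tau|<1,$$

*and $\rho(E)=\max(|\sigma|,|\tau|)$.*

*Proof* The curve has winding number zero about the origin. So the polynomial $u\psi(u)$, of degree at most two, has exactly one zero $\tau$ in the open unit disk and none on the circle. This gives the factorization.

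Now $c=\beta(1+\sigma\tau)$ and $c^2-f^2=\beta^2(1-\sigma\tau)^2$. The denominator in (1.3) is therefore $2|\beta|$, and the numerator is $2|\beta|\max(|\sigma|,|\tau|)$. □

**Definition 3.1** A *$k$-step algorithm of width $s$* is given $\Omega$, $P$ and $b$, and performs $k-1$ rounds. In each round it submits $s$ complex vectors and receives their products with both $W$ and $T$. It then outputs a vector $x$. The submitted vectors and the output may be any measurable functions of the data, the answers from earlier rounds and a random seed.

All other work, including solves with $P$, is free. With $x^{(0)}=0$, the computation of $x^{(k)}$ by Method 2.2 is a $k$-step algorithm, and it can be arranged to have width one. The definition also covers Krylov methods, normal equations methods, and inexact splitting methods whose inner iterations are preconditioned by $P$, with the inner rounds counted.

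**Theorem 3.2** *Let $E\subseteq\Omega$ be an ellipse, let $k,s\ge1$ and $0<\varepsilon<1$, and define $H$ by (2.4) for some $\alpha$ with $\operatorname{Re}(z/\alpha)>0$ on $\Omega$. For every $k$-step algorithm of width $s$ there is a system of order $O(sk^3/\varepsilon^2)$ on which*

$$\|x_*-x\|_H\ge(1-\varepsilon)\rho(E)^k\|x_*\|_H$$

*with probability at least $1-\varepsilon$. This system has $P=I$, a real vector $b\neq0$, commuting real symmetric $W,T$, and $\mathcal F(A;I)\subseteq E$. The statement also holds with $H$ replaced by $I$ or by $A^*A$.*

*Proof* We may assume $\rho(E)>0$. Replacing $u$ by $1/u$ if necessary, we have $|\tau|=\rho(E)$ in Lemma 3.1.

*Step 1: polynomials in two variables.* By Poisson's formula, $(\tau,\dots,\tau^{2k})$ lies in the convex hull of the points $(u,\dots,u^{2k})$ with $|u|=1$. Carathéodory's theorem gives $M\le4k+1$ points $u_j$ on the circle and weights $\pi_j>0$ with sum one such that

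$$\sum_j\pi_jq(u_j)=q(\tau)\qquad\text{for all polynomials }q\text{ with }\deg q\le2k.$$

Put $\lambda_j=\psi(u_j)$. Let $p$ be a complex polynomial in two variables of total degree at most $k-1$. On the circle, $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$ agree with Laurent polynomials of degree at most one. Hence $1-\psi\,p(\operatorname{Re}\psi,\operatorname{Im}\psi)$ agrees with a Laurent polynomial $R$ of degree at most $k$. Moreover $R(\tau)=1$, since $\psi(\tau)=0$. Taking $q=u^kR$ and using the Cauchy–Schwarz inequality, we obtain

$$\sum_j\pi_j\big|1-\lambda_jp(\operatorname{Re}\lambda_j,\operatorname{Im}\lambda_j)\big|^2\ge\rho(E)^{2k}.\tag{3.4}$$

*Step 2: a random system.* Let $r=2sk$, $N=\lceil Mr/\varepsilon^2\rceil$ and $n=MN$. Put

$$A_0=W_0+\mathrm iT_0=\operatorname{diag}(\lambda_1I_N,\dots,\lambda_MI_N).$$

Let $\omega_j$ be $\operatorname{Re}(\lambda_j/\alpha)$, $1$ or $|\lambda_j|^2$, according to the chosen norm. Let $b_0$ have the blocks $|\lambda_j|\sqrt{\pi_j/\omega_j}\,e_1$, where $e_1$ is the first unit vector of $\mathbb R^N$. For a Haar distributed real orthogonal matrix $Q$, take $A=QA_0Q^T$ and $b=Qb_0$. This system has the required structure, and its solution has norm one.

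*Step 3: what the algorithm can reach.* Split each submitted vector, and the output, into real and imaginary parts. This gives at most $r$ real vectors. Draw independent standard Gaussian vectors $g_1,\dots,g_r\in\mathbb R^n$, and generate $Q$ gradually as follows.

At each moment $Q$ has been exposed on a subspace $\mathcal S$, initially $\mathbb Rb_0$. Conditionally on the seed and on everything exposed, $Q$ is a uniformly distributed isometry from $\mathcal S^\perp$ onto $(Q\mathcal S)^\perp$. By invariance of Haar measure, this remains true after exposing the image or the preimage of any vector determined by the past.

To expose $Q^Tv$ for $v\notin Q\mathcal S$, note that the normalized component of $v$ orthogonal to $Q\mathcal S$ has a preimage that is uniform on the unit sphere of $\mathcal S^\perp$. We realize this preimage as the normalized projection onto $\mathcal S^\perp$ of the next unused $g_l$. Then $\mathcal S$ becomes $\mathcal S+\mathbb Rg_l$.

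In each round, first expose $Q^Tv$ for all submitted vectors $v$. Then expose the images of $W_0Q^Tv$ and $T_0Q^Tv$, which are the answers. At the end, expose the preimages of the two parts of the output.

Let $\mathcal G_j\subseteq\mathbb R^N$ be spanned by the $j$th blocks of $g_1,\dots,g_r$. The space $\mathcal G=\bigoplus_j\mathcal G_j$ contains every $g_l$ and is invariant under $W_0$ and $T_0$. By induction, after $t$ rounds,

$$\mathcal S\subseteq\{p(W_0,T_0)b_0:\deg p\le t\}+\mathcal G.$$

Consequently $Q^Tx\in p(W_0,T_0)b_0+\mathcal G+\mathrm i\mathcal G$ for some complex polynomial $p$ of degree at most $k-1$.

*Step 4: the error.* Project the $j$th block of $Q^T(x_*-x)$ onto the orthogonal complement of $\mathcal G_j$. By (3.4), the squared norm of the error is at least

$$\rho(E)^{2k}\min_j\operatorname{dist}(e_1,\mathcal G_j)^2.$$

Each $\mathcal G_j$ is a uniformly distributed subspace of dimension $r$, so $1-\operatorname{dist}(e_1,\mathcal G_j)^2$ has mean $r/N$. By Markov's inequality, the minimum is at least $1-\varepsilon$, except with probability at most $Mr/(N\varepsilon)\le\varepsilon$. By Fubini's theorem, some fixed $Q$ has the asserted property. □

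Applying Theorem 3.2 to Method 2.2, using Theorem 3.1 and letting $k\to\infty$, we find that

$$\rho(E)\le\rho\quad\text{for every ellipse }E\subseteq\Omega\text{ and every frame for }\Omega\text{ of factor }\rho.\tag{3.5}$$

The next theorem shows that there is no gap.

**Theorem 3.3** *The maximum in (1.4) is attained, and $\Omega$ has a frame with factor $\rho_*(\Omega)$ and at most five nodes.*

*Proof* By (3.5), it suffices to find a frame with $m\le5$ and factor $\rho$, together with an ellipse $E\subseteq\Omega$ such that $\rho(E)\ge\rho$.

If $\Omega$ is a segment, take $E=\Omega$ with $a=a'$. Then $\sigma=\tau\ne0$ in Lemma 3.1. The endpoints are $\beta(1\pm\sigma)^2=\alpha(1\pm\sigma)/(1\mp\sigma)$, where $\alpha=\beta(1-\sigma^2)$. With their barycentric coordinates they form a frame of factor $|\sigma|=\rho(E)$. From now on, assume that $\Omega$ has an interior point $z_0$.

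*Step 1: a convex problem.* Let $\mathcal A$ be the three-dimensional space of real affine functions, written as

$$\ell(z)=\ell(0)+\overline{\ell'}\,z+\ell'\,\bar z,\qquad\ell'\in\mathbb C.$$

Let $\mathcal A_+$ consist of those that are nonnegative on $\Omega$. The constant function $\mathbf 1$ is an interior point of $\mathcal A_+$. In $\mathcal A\times\mathbb C^2\cong\mathbb R^7$, let $\mathcal C$ be the convex cone generated by the vectors

$$\chi(\ell,\zeta)=(\ell,\ \zeta\ell(0),\ \zeta\ell'),\qquad\ell\in\mathcal A_+,\quad|\zeta|=1.$$

The generators with $\ell(z_0)=1$ form a compact set, and they already generate $\mathcal C$. Hence $\mathcal C$ is closed, and its section $\ell(z_0)=1$ is compact. For real $\mu$, the equation $(\mathbf 1,\mu,0)=\sum_j\chi(\ell_j,\zeta_j)$ says exactly that

$$\sum_j\ell_j=\mathbf 1,\qquad\sum_j\zeta_j\ell_j(z)=\mu-\eta z\quad\text{for some }\eta\in\mathbb C.\tag{3.6}$$

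Some $\mu>1$ is feasible. Indeed, $\Omega$ lies in a triangle contained in an open half-plane whose boundary passes through $0$. For a suitable small complex $\delta$ and some $\theta\in(0,1)$, its vertices $q_j$ satisfy $|1-\delta q_j|\le\theta$. Take for $\ell_j$ the barycentric coordinates of the triangle, and put $\zeta_j=(1-\delta q_j)/\theta$. Then (3.6) holds with $\mu=1/\theta$. Although we only know $|\zeta_j|\le1$, the vectors $\chi(\ell_j,\zeta_j)$ belong to $\mathcal C$ by convexity.

Now let $\mu>1$ be the largest number with $(\mathbf 1,\mu,0)\in\mathcal C$. Define $\rho\in(0,1)$ by $\mu=(1+\rho^2)/(2\rho)$.

*Step 2: a supporting functional.* The point $(\mathbf 1,\mu,0)$ lies on the boundary of $\mathcal C$. So there is a nonzero real linear functional

$$\Phi(\ell,\omega_0,\omega_1)=\varphi(\ell)-\operatorname{Re}(\beta_0\omega_0+\beta_1\omega_1)$$

that is nonnegative on $\mathcal C$ and vanishes at this point. Nonnegativity means that

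$$\varphi(\ell)\ge|\beta_0\ell(0)+\beta_1\ell'|\qquad(\ell\in\mathcal A_+).\tag{3.7}$$

If $\varphi(\mathbf 1)=0$, then $\varphi=0$, because $\mathbf 1$ is interior to $\mathcal A_+$. Then (3.7) forces $\beta_0=\beta_1=0$, a contradiction. We may therefore normalize $\varphi(\mathbf 1)=1$, so that $\varphi(\ell)=\ell(\hat z)$ for some $\hat z\in\mathbb C$.

Write $(\mathbf 1,\mu,0)=\sum_j\chi(\ell_j,\zeta_j)$. The functional $\Phi$ vanishes on every term, and (3.7) then forces

$$\zeta_j\big(\beta_0\ell_j(0)+\beta_1\ell_j'\big)=\ell_j(\hat z).$$

Summing over $j$ gives $\beta_0=1/\mu$. All terms thus lie in the subspace $\beta_0\omega_0+\beta_1\omega_1=\ell(\hat z)$, which has real dimension five. By Carathéodory's theorem for cones, we may assume that there are at most five terms.

*Step 3: the frame.* In (3.6) we have $\eta\ne0$, because $|\sum_j\zeta_j\ell_j|\le1<\mu$ on $\Omega$. Hence (2.2) holds with $z_j=(\mu-\zeta_j)/\eta$. With $\alpha=(1-\rho^2)/(2\rho\eta)$ we get

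$$\frac{z_j}\alpha=\frac{1+\rho^2}{1-\rho^2}-\frac{2\rho}{1-\rho^2}\,\zeta_j.$$

The circle with this center and radius is the image of $|\xi|=1$ under $(1+\rho\xi)/(1-\rho\xi)$. So (2.1) holds, and we have a frame of factor $\rho$.

*Step 4: the ellipse.* For $|u|=1$, the number $h(u)=(\rho-u)(1-\rho\bar u)$ has modulus $|1-\rho u|^2$. By (3.7), every $\ell\in\mathcal A_+$ satisfies

$$|1-\rho u|^2\,\ell(\hat z)-\operatorname{Re}\Big[h(u)\big(\ell(0)/\mu+\beta_1\ell'\big)\Big]\ge0.\tag{3.8}$$

Since $\operatorname{Re}h(u)=2\rho-(1+\rho^2)\operatorname{Re}u$, the coefficient of $\ell(0)$ in (3.8) is the constant $d=(1-\rho^2)^2/(1+\rho^2)>0$. Collecting the terms with $\ell'$, we see that the left side of (3.8) equals $d\,\ell(\psi(u))$, where

$$\psi(u)=\frac1d\,(1-\rho u)\Big[\hat z\,(1-\rho u^{-1})+\tfrac12\bar\beta_1(u^{-1}-\rho)\Big].$$

Thus $\ell(\psi(u))\ge0$ for all $\ell\in\mathcal A_+$, and so $\psi(u)\in\Omega$ for $|u|=1$. The Laurent polynomial $\psi$ has degree at most one and defines an ellipse $E\subseteq\Omega$. It vanishes at $u=1/\rho$, so $\sigma=\rho$ in Lemma 3.1. Hence $\rho(E)\ge\rho$. □

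The three theorems together give the main result.

**Corollary 3.1** *Define $H$ from the frame of Theorem 3.3, and fix $s\ge1$. Let*

$$\mathcal E_k(\Omega)=\inf\ \sup\ \frac{\mathbb E\,\|x_*-x\|_H}{\|x_*\|_H},$$

*where the infimum is over all $k$-step algorithms of width $s$, and the supremum is over all systems (1.1)–(1.2) of all orders with $b\ne0$. Then*

$$\rho_*(\Omega)^k\le\mathcal E_k(\Omega)\le2\rho_*(\Omega)^k,\qquad k\ge1.$$

*Method 2.2 satisfies the upper bound with $m\le5$.*

*Proof* The upper bound follows from Theorems 3.1 and 3.3. For the lower bound, apply Theorem 3.2 to a maximizing ellipse and let $\varepsilon\to0$. □

**Corollary 3.2** *We have*

$$\rho_*(\Omega)\le\rho_{\rm K}(\Omega)\le\frac{2\rho_*(\Omega)}{1+\rho_*(\Omega)^2},$$

*and the first inequality is an equality if and only if $\Omega$ is an ellipse.*

*Proof* Let $E$ be a maximizing ellipse. It is not a point, and the Joukowski map gives $\rho(E)=e^{-g_E(0)}$. The function $g_E-g_\Omega$ is bounded and harmonic outside $\Omega$, with boundary values $g_E\ge0$. If $E\ne\Omega$, these values are positive somewhere. The maximum principle then gives $g_E(0)>g_\Omega(0)$.

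By (2.2), $\Omega$ lies in the disk bounded by the circle (2.1) of an optimal frame. That disk has factor $2\rho_*/(1+\rho_*^2)$. The same comparison of Green functions gives the second inequality. □

So GMRES has the optimal worst-case factor exactly for ellipses. For every other convex set, using $W$ and $T$ separately gives a strict gain. As $\rho_*\to1$, the gain in steps per digit is at most quadratic.

## 4 Examples

In this section we evaluate $\rho_*$ for two standard kinds of spectral information.

### 4.1 Example descriptions

**Example 4.1** (Trapezoids) For $\kappa\ge1$ and $0<\phi<\pi/2$, let

$$\Omega=\{z:1\le\operatorname{Re}z\le\kappa,\ |\operatorname{Im}z|\le\tan\phi\,\operatorname{Re}z\},\qquad\nu=\tan\phi+\sec\phi.$$

Then

$$\rho_*(\Omega)=\frac{\nu\sqrt\kappa-1}{\nu\sqrt\kappa+1}.\tag{4.1}$$

*Proof* Note that $2\tan\phi=\nu-\nu^{-1}$ and $2\sec\phi=\nu+\nu^{-1}$. Consider the ellipse with center $(\kappa+1)/2$, horizontal semi-axis $(\kappa-1)/2$ and vertical semi-axis $\sqrt\kappa\tan\phi$. It lies in $\Omega$ and touches all four bounding lines. By (1.3), its factor is

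$$\frac{\kappa-1+2\sqrt\kappa\tan\phi}{\kappa+1+2\sqrt\kappa\sec\phi}=\frac{(\sqrt\kappa+\nu)(\sqrt\kappa-\nu^{-1})}{(\sqrt\kappa+\nu)(\sqrt\kappa+\nu^{-1})},$$

which is the right side of (4.1).

For a matching frame, put $d=\nu^2\kappa-1$ and $\alpha=\sqrt\kappa\sec\phi$, and take the following data.

| $j$ | $d\,\ell_j(z)$ | $z_j$ | $\xi_j$ |
|---|---|---|---|
| 1 | $\operatorname{Re}z-1$ | $\kappa(\nu^2+1)/2$ | $1$ |
| 2 | $\nu^2(\kappa-\operatorname{Re}z)$ | $(\nu^2+1)/(2\nu^2)$ | $-1$ |
| 3, 4 | $\nu(\tan\phi\,\operatorname{Re}z\pm\operatorname{Im}z)$ | $(\kappa+1)/2\pm\mathrm id/(2\nu)$ | $(\sqrt\kappa\pm\mathrm i)/(\sqrt\kappa\mp\mathrm i)$ |

The $\ell_j$ are nonnegative on $\Omega$ and sum to one. Also

$$d\sum_jz_j\ell_j(z)=\tfrac12\big[(\nu^2+1)(\kappa-1)+(\nu^2-1)(\kappa+1)\big]\operatorname{Re}z+\mathrm id\operatorname{Im}z=dz.$$

Finally, $z_1/\alpha=\alpha/z_2=\nu\sqrt\kappa$, $z_4=\bar z_3$, and

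$$2\nu(z_3\mp\alpha)=(1+\mathrm i\nu)(\nu\sqrt\kappa\mp1)(\sqrt\kappa\pm\mathrm i).$$

Hence $(z_j-\alpha)/(z_j+\alpha)=\rho\xi_j$, where $\rho$ is the right side of (4.1). This is (2.1), and (3.5) completes the proof. □

For $\kappa=1$, formula (4.1) gives $\tan(\phi/2)$, the classical factor for exact solves with the Hermitian part [21]. As $\phi\to0$, it gives the conjugate gradient factor.

Condition (1.5) says exactly that $\mathcal F((1-\mathrm i)A;P)$ lies in the trapezoid with $\phi=\pi/4$. Then $\nu=1+\sqrt2$. For $A$ itself, the frame has $\alpha=\sqrt\kappa\,e^{\mathrm i\pi/4}$, the same $\xi_j$, and

$$L_1=\frac{W+T-P}d,\qquad L_2=\frac{\nu^2(\kappa P-W-T)}d,\qquad L_3=\frac{2\nu T}d,\qquad L_4=\frac{2\nu W}d.$$

The matrix $H$ is a positive multiple of $W+T$. This proves (1.6) and the optimality of its factor.

**Example 4.2** (Rectangles) Separate bounds for the spectra of $P^{-1}W$ and $P^{-1}T$, as used in [22], give a rectangle $\Omega=c+r_1[-1,1]+\mathrm ir_2[-1,1]$. Assume $r_1,r_2>0$ and $0\notin\Omega$. Let $B_\rho$ be the ellipse bounded by $(u+u^{-1})/2$, $|u|=\rho$. Then $\rho_*(\Omega)$ is the largest $\rho\in(0,1)$ for which

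$$0\in c+r_1B_\rho+\mathrm ir_2B_\rho.\tag{4.2}$$

*Proof* The convex set in (4.2) depends continuously on $\rho$. It equals $\Omega$ at $\rho=1$ and exhausts the plane as $\rho\to0$. So a largest $\rho$ exists, and for that $\rho$ the origin is a boundary point. It is therefore represented by two boundary points of $B_\rho$, say $(\omega_j\rho+(\omega_j\rho)^{-1})/2$ with $|\omega_j|=1$. The curve $c+r_1\operatorname{Re}(\omega_1u)+\mathrm ir_2\operatorname{Re}(\omega_2u)$ lies in $\Omega$, and its Laurent polynomial vanishes at $u=\rho$. By Lemma 3.1, $\rho_*\ge\rho$.

Conversely, let $\psi$ define a maximizing ellipse, with $\psi(\tau)=0$ and $|\tau|=\rho_*$. On the circle, each of $\operatorname{Re}(\psi-c)/r_1$ and $\operatorname{Im}(\psi-c)/r_2$ has the form $\theta_0+\theta_1\operatorname{Re}(\omega u)$, with $|\omega|=1$, $\theta_1\ge0$ and $|\theta_0|+\theta_1\le1$. The set $B_{\rho_*}$ is convex and contains $[-1,1]$, so it contains the values of both Laurent polynomials at $\tau$. Thus (4.2) holds with $\rho=\rho_*$. □

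### 4.2 Iteration counts

Table 1 lists, for the class (1.5), the number of steps that is necessary for any algorithm of Definition 3.1 to guarantee a relative energy error of $10^{-6}$, and the number that is sufficient for Method 2.2. The entries are evaluated from the proved bounds and are not experimental results.

**Table 1** Worst-case step counts for the class (1.5)

| $\kappa$ | 1 | 2 | 10 | $10^2$ | $10^4$ |
|---|---|---|---|---|---|
| $\rho_*$ | 0.414 | 0.547 | 0.768 | 0.920 | 0.992 |
| Necessary | 16 | 23 | 53 | 167 | 1668 |
| Sufficient | 17 | 25 | 56 | 176 | 1752 |

For $\kappa\le3+2\sqrt2$ we have $\rho_*\le\sqrt2/2$. So one application per step of such a preconditioner already matches the factor $\sqrt2/2$ that PMHSS guarantees with exact solves [4].

For large $\kappa$, the trapezoid with $\phi=\pi/4$ contains the annular sector $\sqrt2\le|z|\le\kappa$, $|\arg z|\le\pi/4$. By [8, Theorem 1.9], the Green function of this sector at the origin is $O(\kappa^{-2/3})$. Hence GMRES, COCG [20] and all other Krylov methods for $P^{-1}A$ need at least order $\kappa^{2/3}$ steps per digit in the worst case. Method 2.2 needs order $\kappa^{1/2}$, with the same number of real products and solves per step.

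## 5 Conclusions

For systems whose preconditioned numerical range lies in a known compact convex set avoiding the origin, we have determined the best worst-case error after every number of rounds up to a factor of two. The optimal convergence factor is that of the worst inscribed ellipse, and a short recurrence attains it. Commutativity of $W$ and $T$ makes no difference to this factor, since the lower bound uses commuting matrices and the upper bound holds without commutativity.

The optimality statement counts rounds of products. If each product of $W$ or $T$ with a complex vector is counted separately, our bounds determine the optimal count only up to a factor of about two. Exact solves with matrices other than $P$ are outside the model. A rounding error analysis, and a short recurrence that attains $\rho_*$ without knowing $\Omega$, are left for future work.
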